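\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\SL}{\mathcal S_L^d(r)}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\Rad}{\mathcal R}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Entropy of Unions of Convex Bodies and\\ Uniform Convergence for Star Body Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How does the complexity of a nonconvex regularizer grow with its number of convex pieces? We study unions of $L$ unit-volume convex bodies in $\R^d$ that all contain a fixed centered ball of volume less than one. Existing generalization bounds for this class rest on a metric entropy estimate that is linear in $L$. For fixed $d\ge2$ and $\eps\le c/L$, we prove that the $\eps$-entropy in the radial metric lies, up to constants, between
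\[
L^{1-\frac2{d+2}-o(1)}\,\eps^{-(d-1)/2}\qquad\text{and}\qquad L^{1-\frac1d}\,\eps^{-(d-1)/2}.
\]
Thus the linear estimate can be improved by a power of $L$ in every dimension, but the best possible saving in the exponent is of order $1/d$. In the plane the exact order is $\sqrt{L/\eps}$. For $d\ge3$ the two exponents differ, and both exceed $1/2$. The lower bound comes from convex functions creased along a periodic arrangement of hyperplanes. As an application, we improve the uniform convergence rates of Newman and Leong for anisotropically dilated regularizers and give worst-case lower bounds for sample sizes $m\ge L^{(d+1)/2}$. For a fixed profile class of finite-dimensional type, these bounds match in $m$ when $d\ne5$, and in both $L$ and $m$ when $d\le3$.
\end{abstract}

\section{Introduction}

A regularizer that is learned from examples must be chosen from a class small enough for its empirical risk to predict its population risk. Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} studied this problem for gauges $\|\cdot\|_K$ of star bodies. Newman and Leong \cite{NL} enlarged the model by an \emph{anisotropic dilation}, which stretches the ray in direction $u$ by a learned factor $g(u)$. The risk of a pair $(K,g)$ is
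\begin{equation}\label{eq:risk}
F(K,g;P):=\E_{X\sim P}\left[d\log g(X/|X|)+\frac{\|X\|_K}{g(X/|X|)}\right].
\end{equation}
Both explicit rates in \cite[Section 6.1]{NL} take $K$ from the class
\[
\SL:=\Big\{\bigcup_{i=1}^LK_i:\ K_i\text{ a convex body},\ rB^d\subseteq K_i,\ \vol(K_i)=1\Big\}.
\]
The gauge of such a body is a minimum of $L$ convex gauges, so $L$ measures how far the regularizer may depart from convexity. Covering each piece separately by Bronshtein's theorem \cite{Bro} gives the entropy bound
\begin{equation}\label{eq:old}
\log N(\SL,\delta,\eps)\lesssim L\,\eps^{-(d-1)/2}
\end{equation}
in the radial metric $\delta$. From this, Newman and Leong derive uniform convergence with leading term $(L/m)^{2/(d+3)}$ for $m$ samples.

The bound \eqref{eq:old} ignores the fact that the pieces hide one another. Suppose that each piece is visible only on its own patch of the sphere, of diameter about $L^{-1/(d-1)}$. It then contributes entropy of order $L^{-1/2}\eps^{-(d-1)/2}$, and the total grows like $\sqrt L$. This leads to three questions.
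\begin{enumerate}
\item Is the factor $L$ in \eqref{eq:old} ever necessary?
\item Can it be replaced by $\sqrt L$, or can interleaved pieces do better than separate patches?
\item How far can the rate $(L/m)^{2/(d+3)}$ be improved?
\end{enumerate}

\subsection{Our Contributions}

Throughout, $d\ge2$ and $r>0$ are fixed and $\vol(rB^d)<1$. Without the last condition, $\SL$ has at most one element.

\paragraph{A Lower Bound from Periodic Creases}
In Section~\ref{sec:lower} we show that, for every $\theta>0$ and all $\eps\le\eps_0(d,r)/L$,
\[
\log N(\SL,\delta,\eps)\gtrsim_\theta L^{\frac d{d+2}-\theta}\,\eps^{-(d-1)/2}.
\]
The square-root law therefore fails for every $d\ge3$, and no exponent smaller than one is valid in all dimensions. Each piece in our example has a family of parallel creases. We choose their directions arithmetically, so that every piece remains visible at many points of its creases.

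\paragraph{A Sublinear Upper Bound}
In Section~\ref{sec:upper} we show that, for all $L\ge1$ and $\eps>0$,
\[
\log N(\SL,\delta,\eps)\lesssim L^{\frac{d-1}d}\,\eps^{-(d-1)/2}.
\]
The parts of all the pieces that have moderate curvature are encoded together by one convex function. The remaining parts are encoded separately, and we show that they are cheap. Hence the best saving in the exponent of \eqref{eq:old} lies between $1/d$ and $2/(d+2)$. For $d=2$ our bounds agree up to constants. For $d\ge3$ they determine the saving within a factor of two, and we do not determine it exactly.

\paragraph{Rates of Uniform Convergence}
In Section~\ref{sec:stat} we bound the uniform deviation of the risk \eqref{eq:risk} from above and, for $m\ge L^{(d+1)/2}$, from below. For either profile class of \cite{NL}, held fixed, the worst-case order is $m^{-1/2}$ when $d=2$ and $\sqrt{\log(eL)/m}$ when $d=3$. A power of $L$ is unavoidable exactly when $d\ge4$. For fixed $L$, the improved exponent of $m$ is the one given by Bronshtein's theorem and standard chaining. The new content is the dependence on $L$.

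\subsection{Related Work}

\paragraph{Entropy of Convex and Piecewise Convex Classes}
The case $L=1$ is classical \cite{Bro,Dud}. Generalization bounds for unions of convex bodies appear in \cite{LOSC,NL}, and we know of no earlier improvement of \eqref{eq:old}. General estimates for minima and maxima of $L$ function classes \cite{AK,Lau} add up the complexities of the classes, so they are at least linear in $L$.

\paragraph{Macbeath Regions}
Our upper bound uses the regions introduced by Macbeath \cite{Mac}. The closest argument is that of Arya, da Fonseca and Mount \cite{AFM}, who combine these regions with polarity to approximate a single convex body by a polytope whose size scales with the square root of the surface area. Lemmas~\ref{lem:integral} and~\ref{lem:rough} give a local form of this square-root principle. Their proofs also use the gradient map of a logarithmic Laplace transform, as in Klartag \cite{Kla}, and an analogue of the rolling-ball estimate of Sch\"utt and Werner \cite{SW}.

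\paragraph{Separated Points and Lines}
The minimal distance problem asks for many pairs $p_i\in\ell_i$ in the unit square with $\dist(p_i,\ell_j)\ge\tau$ for $i\ne j$. Cohen, Pohoata and Zakharov \cite{CPZ} proved that there are at most $\tau^{-3/2-o(1)}$ pairs. Following work of Hunter, Pohoata, Verstraete and Zhang \cite{HPVZ}, Pohoata \cite{Poh} attained this exponent using number fields. We need a periodic arrangement in which each hyperplane carries a whole lattice of such points. As in those constructions, a positive definite quadratic form excludes the unwanted incidences. We implement this with Behrend's digit method \cite{Beh}, which was used in a similar way for matching vector families in \cite{DGY}.

\section{Preliminaries}

\paragraph{Star Bodies and Covering Numbers}
We write $|\cdot|$ for the Euclidean norm, $B^d$ for the closed unit ball and $\#$ for cardinality. A star body $K$ has gauge $\|x\|_K=\inf\{t>0:x\in tK\}$ and radial function $\rho_K(u)=1/\|u\|_K$. The radial metric is $\delta(K,K')=\sup_{|u|=1}|\rho_K(u)-\rho_{K'}(u)|$. The covering number $N(\mathcal H,\mathsf d,\eps)$ uses centers in $\mathcal H$. Allowing other centers changes the radius by at most a factor of two. Constants $c,C$, and those implicit in $\lesssim$, depend only on $d$ and $r$ unless stated otherwise. They never depend on $L$, $\eps$ or $m$.

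\paragraph{Minima of Convex Functions}
Put $k:=d-1$. Let $\V$ be the set of convex $1$-Lipschitz functions $f:\R^k\to\R$ with $|f(0)|\le1$, and let
\[
\M_L:=\{\min(f_1,\dots,f_L):f_i\in\V\}.
\]
These classes increase with $L$. We measure distances in them by the supremum norm on $B^k$. We use Bronshtein's theorem \cite{Bro} in the following form: the convex functions on $B^k$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz have $\eps$-entropy at most $C(\Lambda/\eps)^{k/2}$. The next lemma, proved in Appendix~\ref{app}, lets us pass between $\SL$ and $\M_L$.

\begin{lemma}[From Bodies to Functions and Back]\label{lem:transfer}\leavevmode
\begin{enumerate}
\item[(a)] There are affine maps $\iota_1,\dots,\iota_{2d}:\R^k\to\R^d$ such that every point of $B^d$ has the form $s\,\iota_j(x)$ with $s\in[0,1]$ and $x\in B^k$, and such that $\frac r{\sqrt k}\|\iota_j(\cdot)\|_K\in\M_L$ for all $K\in\SL$ and all $j$. Moreover, $r\le\rho_K\le C$.
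\item[(b)] There are $\mu,\eta>0$, depending only on $d$ and $r$, such that for every $f\in\M_L$ some $K_f\in\SL$ satisfies
\[
\|(x,1)\|_{K_f}=\mu\sqrt{1+|x|^2}+\eta f(x),\qquad x\in B^k.
\]
\end{enumerate}
\end{lemma}

\section{A Lower Bound from Periodic Creases}\label{sec:lower}

We say that $\M_L$ \emph{shatters} a finite set $S\subseteq B^k$ \emph{at scale} $\eps$ if there is a function $y:S\to\R$ such that, for every $T\subseteq S$, some $f\in\M_L$ equals $y+\eps\mathbf 1_T$ on $S$. Our goal is to shatter a large set. We first choose the directions of the creases and then build the convex pieces.

\subsection{Choosing the Directions}

\begin{definition}[Separated System]
Let $Q$ and $b$ be positive integers. A $(Q,b)$-system is a nonempty set $A\subseteq\{0,\dots,Q-1\}^{k-1}$, together with $u_a\in\R^{k-1}$ and $c_a\in\R$ for each $a\in A$, such that
\begin{equation}\label{eq:system}
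\dist\big((a'-a)\cdot u_{a'}+c_{a'}-c_a,\ \Z\big)\ge1/b\qquad\text{for all distinct }a,a'\in A.
\end{equation}
\end{definition}

A singleton is always a $(Q,1)$-system, including when $k=1$. For $k\ge2$ there are much larger systems in which $b$ is only a small power of $Q$.

\begin{lemma}[Digit Construction]\label{lem:digits}
Let $k\ge2$, and let $w\ge1$ and $D\ge2$ be integers. Set $b=4(k-1)wD^2$ and $Q=b^w$. Then there is a $(Q,b)$-system with $\#A=D^{(k-1)w}$.
\end{lemma}

\begin{proof}
Let $\alpha=(\alpha_{ij})$, with $1\le i\le k-1$ and $0\le j<w$, range over the arrays with entries in $\{0,\dots,D-1\}$. To each array associate
\[
a_i=\sum_j\alpha_{ij}b^j,\qquad (u_a)_i=\sum_j4\alpha_{ij}b^{-j-1},\qquad c_a=-\frac{2|\alpha|^2}b.
\]
Distinct arrays give distinct vectors $a\in\{0,\dots,Q-1\}^{k-1}$.

Take $\alpha\ne\alpha'$ and put $v=\alpha'-\alpha$. The numbers $4\alpha'_{ij}$ are valid digits in base $b$, so
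\[
b^j(u_{a'})_i\equiv4\alpha'_{ij}/b+e_{ij}\pmod1,\qquad\text{with }0\le e_{ij}<1/b.
\]
Since $v$ has integer entries,
\[
(a'-a)\cdot u_{a'}+c_{a'}-c_a\equiv\frac{4v\cdot\alpha'-2|\alpha'|^2+2|\alpha|^2}b+v\cdot e=\frac{2|v|^2}b+v\cdot e\pmod1.
\]
Integrality also gives $|v\cdot e|\le\|v\|_1/b\le|v|^2/b$. Because $1\le|v|^2\le b/4$, the right-hand side lies in $[1/b,3/4]$. As $b\ge4$, this proves \eqref{eq:system}.
\end{proof}

\subsection{Building the Convex Pieces}

Each piece will lie above the paraboloid $|x|^2$ and touch it along equally spaced parallel hyperplanes. Condition \eqref{eq:system} provides points on these hyperplanes at which all other pieces are well above the paraboloid. Each such point can store one bit.

\begin{proposition}[Shattering by Creases]\label{prop:crease}
Let $A$ be a $(Q,b)$-system and set $L_0:=2kbQ^2\,\#A$. For every integer $n\ge bQ$, the class $\M_{L_0}$ shatters a set of $(\#A)\,Qn^k$ points at scale $cn^{-2}$. Also, for every integer $n\ge1$, the class $\M_1$ shatters $n^k$ points at scale $cn^{-2}$. The constant $c$ depends only on $k$.
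\end{proposition}

\begin{proof}
\emph{Step 1: The points.} Write $x=(u,s)\in\R^{k-1}\times\R$ and define
\[
\ell_a(x):=Qs-a\cdot u-c_a,\qquad S_a:=\{x\in[0,n)^k:\ u\in u_a+\Z^{k-1},\ \ell_a(x)\in\Z\}.
\]
There are $n^{k-1}$ choices of $u$ and then $Qn$ choices of $s$, so $\#S_a=Qn^k$. If $x\in S_{a'}$ and $a\ne a'$, then
\[
\ell_a(x)=\ell_{a'}(x)+(a'-a)\cdot u+c_{a'}-c_a\equiv(a'-a)\cdot u_{a'}+c_{a'}-c_a\pmod1.
\]
Hence $\dist(\ell_a(x),\Z)\ge1/b$. In particular the sets $S_a$ are disjoint, and their union $S$ has $(\#A)Qn^k$ points.

Let $J:=2kbQ^2$, and partition $S$ into the $L_0$ sets
\[
S_{a,j}:=\{x\in S_a:\ell_a(x)\equiv j\bmod J\},\qquad a\in A,\quad 0\le j<J.
\]
By the preceding paragraph,
\begin{equation}\label{eq:far}
\dist(\ell_a(x)-j,\ J\Z)\ge1/b\qquad\text{for }x\in S\setminus S_{a,j}.
\end{equation}
Distinct points of $S_{a,j}$ are at distance at least $1$. Indeed, either their $u$-coordinates differ by a nonzero integer vector, or their $s$-coordinates differ by at least $J/Q\ge1$.

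\emph{Step 2: The creases.} Let $\Psi$ be the $J$-periodic function that equals $t(J-t)$ on $[0,J]$. Then $\Psi(t)\ge\frac J2\dist(t,J\Z)$. Moreover, $t^2+\Psi(t)$ is the piecewise linear interpolant of $t^2$ at $J\Z$, so it is convex. Define
\[
\phi_{a,j}(x):=|x|^2+\frac{\Psi(\ell_a(x)-j)}{kQ^2}.
\]
With $t=\ell_a(x)-j$, this function is the sum of $|x|^2-t^2/(kQ^2)$ and $(t^2+\Psi(t))/(kQ^2)$. The first term is convex because $|\nabla\ell_a|^2\le kQ^2$. Thus $\phi_{a,j}$ is convex. By \eqref{eq:far} and the choice of $J$,
\begin{equation}\label{eq:private}
\phi_{a,j}(x)=|x|^2\ \text{ on }S_{a,j},\qquad\phi_{a,j}(x)\ge|x|^2+1\ \text{ on }S\setminus S_{a,j}.
\end{equation}

\emph{Step 3: The bits.} Given $T\subseteq S$, let $\phi^T_{a,j}$ be the maximum of $\phi_{a,j}$ and the affine functions
\[
x\mapsto|x|^2-|x-p|^2+1,\qquad p\in T\cap S_{a,j}.
\]
Since $S_{a,j}$ is $1$-separated, $\phi^T_{a,j}(x)=|x|^2+\mathbf1_T(x)$ on $S_{a,j}$. Together with \eqref{eq:private}, this gives
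\[
\min_{a,j}\phi^T_{a,j}(x)=|x|^2+\mathbf1_T(x),\qquad x\in S.
\]

\emph{Step 4: Rescaling.} The function $\Psi$ is $J$-Lipschitz and bounded by $J^2/4$. At points of $S$, the subgradients of $\phi^T_{a,j}$ therefore have norm at most $2\sqrt k\,n+2\sqrt k\,bQ\le4\sqrt k\,n$. Its values there lie between $0$ and $kn^2+kb^2Q^2+1\le3kn^2$. Replace $\phi^T_{a,j}$ by the maximum of its supporting affine functions at the points of $S$. This leaves the values on $S$ unchanged, and the new function $\phi$ is $4\sqrt k\,n$-Lipschitz with $|\phi(0)|\le7kn^2$. Hence $x\mapsto\phi(\sqrt k\,nx)/(7kn^2)$ belongs to $\V$. So $\M_{L_0}$ shatters $S/(\sqrt k\,n)\subseteq B^k$ at scale $1/(7kn^2)$.

For $\M_1$, apply Steps 3 and 4 to the single function $|x|^2$ and the set $S=\{0,\dots,n-1\}^k$.
\end{proof}

A singleton system gains a factor $Q\asymp\sqrt{L_0}$ over one convex function, which is the square-root law. The systems of Lemma~\ref{lem:digits} gain more.

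\begin{theorem}[Entropy Lower Bound]\label{thm:lower}
Let $d\ge2$ and $0<\vol(rB^d)<1$. There is $\eps_0=\eps_0(d,r)>0$ with the following property. For every $\theta>0$ there is $c_\theta>0$ such that, for all $L\ge1$:
\begin{enumerate}
\item[(a)] for every integer $n\ge\sqrt L$, the class $\M_L$ shatters at least $c_\theta L^{\frac d{d+2}-\theta}n^{d-1}$ points at scale $cn^{-2}$;
\item[(b)] for every $0<\eps\le\eps_0/L$,
\[
\log N(\SL,\delta,\eps)\ge c_\theta\,L^{\frac d{d+2}-\theta}\,\eps^{-(d-1)/2}.
\]
\end{enumerate}
When $d=2$, both statements also hold with $\theta=0$.
\end{theorem}

\begin{proof}
(a) If $L$ is bounded in terms of $d$ and $\theta$, the statement about $\M_1$ in Proposition~\ref{prop:crease} suffices. So assume that $L$ is large. For $k=1$, use a singleton system with $b=1$ and $Q=\lfloor\sqrt{L/2}\rfloor$.

For $k\ge2$, fix $w\ge4$ and use Lemma~\ref{lem:digits}. With constants depending on $w$,
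\[
L_0\asymp D^{(k+3)w+2},\qquad(\#A)\,Q\asymp D^{(k+1)w}.
\]
Choose the largest $D$ for which $L_0\le L$, so that $L_0\asymp L$. Since $2^{q-2}\ge q$ for $q=(k-1)w\ge4$, we have $2k\,\#A\ge b$. Hence $bQ\le\sqrt{L_0}\le n$, and Proposition~\ref{prop:crease} applies. It gives a shattered set of size
\[
(\#A)\,Qn^k\gtrsim_wL^{\frac{(k+1)w}{(k+3)w+2}}\,n^k.
\]
The exponent tends to $(k+1)/(k+3)=d/(d+2)$ as $w\to\infty$.

(b) Let $S$ be the set from (a). Lemma~\ref{lem:transfer}(b) gives $2^{\#S}$ bodies in $\SL$ such that the gauges of any two differ by $\eta cn^{-2}$ at some point of norm at most $\sqrt2$. Their radial functions are at least $r$, so their mutual radial distances exceed $2c'n^{-2}$ for a constant $c'=c'(d,r)>0$. Take $n=\lfloor\sqrt{c'/\eps}\rfloor$ and $\eps_0=c'/4$. Then $n\ge\sqrt L$, and no $\eps$-ball contains two of these bodies. This proves (b) after decreasing $c_\theta$.
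\end{proof}

\begin{remark}[The Construction Is Saturated When $d=3$]
Let $k=2$. For any $(Q,b)$-system, the $(\#A)Q$ points of $S$ in the unit square, each with the level line of its $\ell_a$, form a configuration for the minimal distance problem with $\tau=1/(\sqrt2\,bQ)$. By \cite[Theorem 1.1]{CPZ}, $(\#A)Q\le(bQ)^{3/2+o(1)}$, and hence $(\#A)Q\le L_0^{3/5+o(1)}$. No other choice of system can therefore improve the exponent $3/5$.
\end{remark}

\section{A Sublinear Upper Bound}\label{sec:upper}

Adding a fixed function to every piece does not change the entropy of $\M_L$. It is convenient to work with $\V^+:=\{f+|\cdot|:f\in\V\}$.

\subsection{Macbeath Regions of a Convex Function}

For a convex function $f:\R^k\to\R$ and $t>0$, define
\[
\Delta_hf(x):=f(x+h)+f(x-h)-2f(x),\qquad M_t(x):=\{h\in\R^k:\Delta_hf(x)\le t\}.
\]
The map $h\mapsto\Delta_hf(x)$ is even and convex, and it vanishes at $0$. So $M_t(x)$ is symmetric and convex, and $M_{st}(x)\subseteq sM_t(x)$ for $s\ge1$. If $\ell$ is a supporting affine function of $f$ at $x$, then
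\begin{equation}\label{eq:support}
0\le(f-\ell)(x+h)\le\Delta_hf(x),\qquad h\in\R^k.
\end{equation}
The regions vary slowly:
\begin{equation}\label{eq:slow}
y\in x+\tfrac18M_t(x)\quad\Longrightarrow\quad\tfrac14M_t(x)\subseteq M_t(y)\subseteq4M_t(x).
\end{equation}
To see this, suppose that $y-x$ and $h$ lie in $\frac12M_t(x)$. Then \eqref{eq:support} gives $\Delta_hf(y)\le2t$, which proves the first inclusion. If $y-x\in\frac18M_t(x)$, that inclusion shows $x-y\in\frac12M_t(y)$, and we may exchange $x$ and $y$.

For $f\in\V^+$ we have $2|h|-2|x|\le\Delta_hf(x)\le4|h|$, and therefore
\begin{equation}\label{eq:size}
\tfrac t4B^k\subseteq M_t(x)\subseteq\big(|x|+\tfrac t2\big)B^k.
\end{equation}

\begin{lemma}[Small Regions Are Rare]\label{lem:integral}
For $f\in\V^+$ and $t>0$, we have $\int_{\R^k}\vol(M_t(x))^{-2}\,dx\lesssim t^{-k}$.
\end{lemma}

\begin{proof}
The convex conjugate $f^*$ is bounded below. Its domain lies in $2B^k$ and contains a unit ball. Let $\nu_x$ be the probability measure with density proportional to $\exp((\xi\cdot x-f^*(\xi))/t)$, and let $\Sigma_x$ be its covariance matrix. The function
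\[
\Phi(x):=t\log\int\exp\big((\xi\cdot x-f^*(\xi))/t\big)\,d\xi
\]
is smooth. Its gradient is the mean of $\nu_x$, and its Hessian is the positive definite matrix $\Sigma_x/t$. Thus $\nabla\Phi$ maps $\R^k$ injectively into $2B^k$, and a change of variables gives
\begin{equation}\label{eq:MA}
\int_{\R^k}\det(\Sigma_x/t)\,dx\le\vol(2B^k).
\end{equation}

Fix $x$ and a subgradient $\xi_0$ of $f$ at $x$. The convex function $\psi(\xi):=f^*(\xi)+f(x)-\xi\cdot x$ is nonnegative and vanishes at $\xi_0$. With $W:=\{\psi\le t\}$, convexity gives
\begin{equation}\label{eq:levels}
\{\psi\le st\}\subseteq\xi_0+s(W-\xi_0),\qquad s\ge1.
\end{equation}
Hence $0<\int e^{-\psi/t}\le\vol(W)\sum_{j\ge1}j^ke^{1-j}$. It follows that the density of $\nu_x$ is at least $c/\vol(W)$ on $W$.

Let $\omega(h):=\max_{\xi\in W}\xi\cdot h-\min_{\xi\in W}\xi\cdot h$. For any real $z$, some $\xi_1\in W$ satisfies $|\xi_1\cdot h-z|\ge\omega(h)/2$. Then $|\xi\cdot h-z|\ge\omega(h)/4$ on the subset $\xi_1+\frac14(W-\xi_1)$ of $W$. Taking $z$ to be the mean of $\xi\cdot h$ under $\nu_x$, we obtain $h^\top\Sigma_xh\gtrsim\omega(h)^2$.

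If $\omega(h)\le t/2$, then \eqref{eq:levels} gives $|(\xi-\xi_0)\cdot h|\le\frac12\max\{t,\psi(\xi)\}$ for all $\xi$. Consequently
\[
f(x\pm h)-f(x)\mp\xi_0\cdot h=\sup_\xi\{\pm(\xi-\xi_0)\cdot h-\psi(\xi)\}\le t/2,
\]
and so $h\in M_t(x)$. Thus $M_t(x)$ contains the ellipsoid $\{h:h^\top\Sigma_xh\le ct^2\}$. This yields $\vol(M_t(x))^{-2}\lesssim t^{-k}\det(\Sigma_x/t)$, and \eqref{eq:MA} completes the proof.
\end{proof}

Given $\lambda\ge1$ and $\eps>0$, define the \emph{rough set} of $f$ by
\[
Z(f):=\{x\in B^k:\ \Delta_hf(x)>\lambda|h|^2+\eps\text{ for some }h\in\R^k\}.
\]
We next cover this set by Macbeath regions at each scale. Put $c_0:=1/(8\sqrt k)$.

\begin{lemma}[Covering the Rough Set]\label{lem:rough}
Let $f\in\V^+$ and $\eps\le t\le4$. Then $Z(f)$ is covered by at most $C(\lambda\eps)^{-1/2}t^{-(k-1)/2}$ sets of the form $x+c_0M_t(x)$ with $x\in Z(f)$.
\end{lemma}

\begin{proof}
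Set $\vartheta:=\eps/(2t)\le1/2$ and
\[
U:=\{y\in4B^k:\ \Delta_hf(y)>\lambda\vartheta|h|^2\text{ for some }h\}.
\]
We first show that $x+M_t(x)\subseteq U$ for every $x\in Z(f)$. Let $h$ witness that $x\in Z(f)$, and let $v\in M_t(x)$. Convexity, applied to
\[
x\pm h=\vartheta(x+v\pm h/\vartheta)+\vartheta(x-v)+(1-2\vartheta)x,
\]
gives $\Delta_hf(x)\le\vartheta\Delta_{h/\vartheta}f(x+v)+2\vartheta\Delta_vf(x)$. The last term is at most $\eps$, so $\Delta_{h/\vartheta}f(x+v)>\lambda\vartheta|h/\vartheta|^2$. Also $|x+v|\le4$ by \eqref{eq:size}. Hence $x+v\in U$.

Next we bound the volume of $U$. Let $\mathbf e_j$ be the coordinate vectors. Convexity in $h$ gives $\Delta_hf\le\frac1k\sum_j\Delta_{kh_j\mathbf e_j}f$. So for each $y\in U$ there are $j$ and $s>0$ with $\Delta_{s\mathbf e_j}f(y)>\lambda\vartheta s^2/k$. On the line through $y$ parallel to $\mathbf e_j$, the second derivative of $f$ is a positive measure $\pi$ of mass at most $4$, and $\Delta_{s\mathbf e_j}f(y)\le s\,\pi((y_j-s,y_j+s))$. The Hardy--Littlewood maximal function of $\pi$ at $y_j$ therefore exceeds $\lambda\vartheta/(2k)$. The weak $(1,1)$ inequality on each line, followed by Fubini's theorem, gives
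\[
\vol(U)\lesssim(\lambda\vartheta)^{-1}\lesssim t/(\lambda\eps).
\]

Finally, let $c_1=c_0/17$. Choose a maximal family $x_1,\dots,x_q\in Z(f)$ for which the sets $x_i+c_1M_t(x_i)$ are disjoint. The family is finite by \eqref{eq:size}. For any $x\in Z(f)$, the set $x+c_1M_t(x)$ meets some $x_i+c_1M_t(x_i)$. Two applications of \eqref{eq:slow} give $M_t(x)\subseteq16M_t(x_i)$, and hence $x\in x_i+c_0M_t(x_i)$. So these $q$ sets cover $Z(f)$.

By \eqref{eq:slow}, the integral of $\vol(M_t(y))^{-1}$ over $x_i+c_1M_t(x_i)$ is at least $(c_1/4)^k$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:integral} now give
\[
q\lesssim\int_U\frac{dy}{\vol(M_t(y))}\lesssim\vol(U)^{1/2}\,t^{-k/2}\lesssim(\lambda\eps)^{-1/2}\,t^{-(k-1)/2}.\qedhere
\]
\end{proof}

\subsection{Encoding the Minimum}

Listing the regions of Lemma~\ref{lem:rough} directly would cost a factor $\log(1/\eps)$. We avoid this by describing each region relative to one at the previous scale.

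A \emph{chart of level $t$} is a triple $(z,E,\ell)$ consisting of a point $z$, an ellipsoid $E$ centered at the origin and an affine function $\ell$. The chart \emph{fits $f$ at $x$} if
\[
x\in z+\tfrac12E,\qquad|f-\ell|\le2t\ \text{ on }z+E,\qquad M_t(x)\subseteq16\sqrt k\,E.
\]

\begin{lemma}[Refining a Chart]\label{lem:chart}
To each chart of level $t$ one can assign at most $C$ charts of level $t/2$, called its children, with the following property. If the chart fits a convex function $f:\R^k\to\R$ at $x$, then one of its children fits $f$ at every point of $x+c_0M_{t/2}(x)$.
\end{lemma}

\begin{proof}
After an affine change of variables, subtraction of $\ell$ and division by $t$, we may assume that the chart is $(0,B^k,0)$ and $t=1$. Suppose it fits $f$ at $x$. Then $|x|\le1/2$ and $|f|\le2$ on $B^k$, so $\Delta_hf(x)\le8$ for $|h|\le1/2$. Hence $M:=M_{1/2}(x)$ lies between $\frac1{32}B^k$ and $16\sqrt k\,B^k$.

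By John's theorem there is a centered ellipsoid $E_0$ with $E_0\subseteq M\subseteq\sqrt k\,E_0$. Let $\ell_0$ be a supporting affine function of $f$ at $x$. The triple $(x,E_0,\ell_0)$ belongs to the compact set $\mathcal K$ defined by
\[
|x|\le\tfrac12,\qquad\tfrac1{32\sqrt k}B^k\subseteq E_0\subseteq16\sqrt k\,B^k,\qquad|\ell_0(x)|\le2,\qquad|\nabla\ell_0|\le8.
\]
For a triple in $\mathcal K$, consider the following conditions on a chart $(z',E',\ell')$:
\begin{equation}\label{eq:child}
x+\tfrac18E_0\subseteq z'+\tfrac12E',\qquad z'+E'\subseteq x+E_0,\qquad|\ell'-\ell_0|\le\tfrac12\ \text{ on }z'+E'.
\end{equation}
The chart $(x,\frac12E_0,\ell_0)$ satisfies them with room to spare, so it also satisfies them for all nearby triples. By compactness, a finite list of charts depending only on $k$ serves all of $\mathcal K$. These are the children.

Take a child satisfying \eqref{eq:child}, and let $x'\in x+c_0M\subseteq x+\frac18E_0$. Then $x'\in z'+\frac12E'$. By \eqref{eq:support} we have $|f-\ell'|\le1$ on $z'+E'$. The first inclusion in \eqref{eq:child} implies $E_0\subseteq4E'$, so \eqref{eq:slow} gives $M_{1/2}(x')\subseteq4M\subseteq16\sqrt k\,E'$. Thus the child fits $f$ at $x'$.
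\end{proof}

\begin{theorem}[Entropy Upper Bound]\label{thm:upper}
Let $d\ge2$ and $0<\vol(rB^d)<1$. For all $L\ge1$ and $\eps>0$, both $\log N(\M_L,\|\cdot\|_\infty,\eps)$ and $\log N(\SL,\delta,\eps)$ are at most
\[
C\,L^{\frac{d-1}d}\,\eps^{-(d-1)/2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}(a), a body in $\SL$ is determined within radial distance $C\eps$ by $2d$ elements of $\M_L$, each known within $\eps$. So it suffices to treat $\M_L$. For $k=1$, write
\[
\min_if_i=\sum_if_i-\max_i\sum_{j\ne i}f_j.
\]
Both terms are convex, $L$-Lipschitz and bounded by $2L$ on $B^1$. Bronshtein's theorem gives the bound $C\sqrt{L/\eps}$.

Now let $k\ge2$. Put $t_j:=4\cdot2^{-j}$. Since $\M_L$ has diameter at most $4$, we may assume that $\eps=t_{j_*}$ for some $j_*\ge0$. Set $\lambda:=L^{2/(k+1)}$, and let $f=\min_if_i$ with $f_1,\dots,f_L\in\V^+$.

\emph{Step 1: The parts of moderate curvature.} Let $\ell_{i,x}$ be a supporting affine function of $f_i$ at $x$. For $y\in B^k$ define
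\[
v(y):=\min\Big\{3,\ \inf_{i,\ x\in B^k\setminus Z(f_i)}\big(\ell_{i,x}(y)+\lambda|y-x|^2+\eps\big)\Big\}.
\]
We have $f\le3$ on $B^k$. Together with \eqref{eq:support} and the definition of $Z(f_i)$, this gives
\begin{equation}\label{eq:smooth}
v\ge f\ \text{ on }B^k,\qquad v\le f_i+\eps\ \text{ on }B^k\setminus Z(f_i).
\end{equation}
The function $\lambda|y|^2-v(y)$ is the supremum of $\lambda|y|^2-3$ and a family of affine functions. It is therefore convex, and on $B^k$ it is bounded by $C\lambda$ and $C\lambda$-Lipschitz. By Bronshtein's theorem, $v$ is within $\eps$ of a function $\hat v$ from a fixed list of size at most $\exp(C(\lambda/\eps)^{k/2})$.

\emph{Step 2: The rough parts.} By \eqref{eq:size}, the chart $(0,2B^k,0)$ of level $4$ fits every member of $\V^+$ at every point of $B^k$. Starting from this root, Lemma~\ref{lem:chart} generates a fixed tree in which each node has at most $C$ children.

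For each $i$ we choose sets $\mathcal F_{i,j}$ of nodes at depth $j\le j_*$ such that, at every point of $Z(f_i)$, some chart of $\mathcal F_{i,j}$ fits $f_i$. Let $\mathcal F_{i,0}$ consist of the root. Given $\mathcal F_{i,j-1}$, cover $Z(f_i)$ by Lemma~\ref{lem:rough} with $t=t_j$. For each center $x$ of this cover, take a chart of $\mathcal F_{i,j-1}$ that fits $f_i$ at $x$, and put the child supplied by Lemma~\ref{lem:chart} into $\mathcal F_{i,j}$.

The union of all the $\mathcal F_{i,j}$ is a rooted subtree. Since $k\ge2$, its number of nodes is at most
\[
1+CL(\lambda\eps)^{-1/2}\sum_{j=1}^{j_*}t_j^{-(k-1)/2}\lesssim L\lambda^{-1/2}\eps^{-k/2}.
\]
A rooted subtree is specified by listing, in breadth-first order, which children of each of its nodes are present. Hence at most $\exp(CL\lambda^{-1/2}\eps^{-k/2})$ subtrees can occur.

\emph{Step 3: Reconstruction.} For $y\in B^k$, let $\hat f(y)$ be the minimum of $\hat v(y)$ and the values $\ell(y)$ over the charts $(z,E,\ell)$ of the subtree that have depth $j_*$ and satisfy $y\in z+E$. This function depends only on $\hat v$ and the subtree.

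Each of these values $\ell(y)$ is within $2\eps$ of some $f_i(y)$. With \eqref{eq:smooth}, this gives $\hat f\ge f-2\eps$. Conversely, choose $i$ with $f_i(y)=f(y)$. If $y\notin Z(f_i)$, then $\hat v(y)\le f(y)+2\eps$. If $y\in Z(f_i)$, then a chart of $\mathcal F_{i,j_*}$ fits $f_i$ at $y$, and it has $\ell(y)\le f(y)+2\eps$. So $|\hat f-f|\le2\eps$ on $B^k$.

The logarithm of the number of possible functions $\hat f$ is at most
\[
C\big(\lambda^{k/2}+L\lambda^{-1/2}\big)\eps^{-k/2}=2C\,L^{k/(k+1)}\eps^{-k/2}.\qedhere
\]
\end{proof}

\section{Statistical Learning Guarantees and Their Limits}\label{sec:stat}

We now return to the risk \eqref{eq:risk}. Let $\mathcal G$ be a class of continuous profiles on the sphere with values in $[g_-,g_+]\subset(0,\infty)$. Assume that $\mathcal G$ contains $g\equiv1$ and is of finite-dimensional type, meaning that for some $p\ge1$ and $C_{\mathcal G}\ge e$,
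\begin{equation}\label{eq:profiles}
\log N(\mathcal G,\|\cdot\|_\infty,\eps)\le p\log(C_{\mathcal G}/\eps),\qquad0<\eps\le1.
\end{equation}
The two classes in \cite[Section 6.1]{NL} satisfy these assumptions. There $p$ is the number of linear features, or one plus the sparsity of the ReLU network. In this section constants may also depend on $g_-$, $g_+$ and $C_{\mathcal G}$.

Let $P$ be a distribution on $B^d\setminus\{0\}$, and let $P_m$ be the empirical measure of $m$ independent samples from $P$. Define
\[
\mathsf D_m(P):=\sup_{K\in\SL,\ g\in\mathcal G}|F(K,g;P_m)-F(K,g;P)|.
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\toprule
Dimension & Lower rate $\underline R$ & Upper rate $\overline R$ & Term in \cite{NL}\\
\midrule
$d=2$ & $m^{-1/2}$ & $m^{-1/2}$ & $(L/m)^{2/5}$\\
$d=3$ & $\sqrt{\log(eL)/m}$ & $\sqrt{\log(eL)/m}$ & $(L/m)^{1/3}$\\
$d=4$ & $L^{1/6}m^{-1/2}$ & $L^{1/4}m^{-1/2}$ & $(L/m)^{2/7}$\\
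$d=5$ & $(L^{5/7-\theta}/m)^{1/2}$ & $(L^{4/5}/m)^{1/2}\log(em)$ & $(L/m)^{1/4}$\\
$d\ge6$ & $\big(L^{\frac d{d+2}-\theta}/m\big)^{\frac2{d-1}}$ & $\big(L^{\frac{d-1}d}/m\big)^{\frac2{d-1}}$ & $(L/m)^{\frac2{d+3}}$\\
\bottomrule
\end{tabular}
\caption{The contribution of $\SL$ to the uniform deviation.}\label{tab}
\end{table}

\begin{theorem}[Rates of Uniform Convergence]\label{thm:rates}
Let $d\ge2$ and $0<\vol(rB^d)<1$. Let $\mathcal G$ be as above, and let $\underline R$ and $\overline R$ be given by Table~\ref{tab}.
\begin{enumerate}
\item[(a)] For all $L,m\ge1$, every $P$ and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\mathsf D_m(P)\lesssim\overline R+\sqrt{\frac{p+\log(1/\gamma)}m}.
\]
\item[(b)] For all $\theta>0$, $L\ge1$ and $m\ge L^{(d+1)/2}$, there is a distribution $P$ with $\E\,\mathsf D_m(P)\gtrsim_\theta\underline R$. It can be chosen to have a continuous density that is supported in $B^d$ and positive at the origin. The bound holds already for $\mathcal G=\{1\}$.
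\end{enumerate}
\end{theorem}

The distribution in (b) is polar regular in the sense of \cite{NL}. It depends on $L$ and $m$.

\begin{proof}
Let $\sigma_i$ be independent uniform signs. For a function class $\mathcal F$, put
\[
\Rad_m(\mathcal F):=\sup_{x_1,\dots,x_m}\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i).
\]
For $\M_L$ the points range over $B^k$. We use the standard symmetrization and desymmetrization inequalities, the bounded differences inequality and the chaining bound
\begin{equation}\label{eq:chain}
\Rad_m(\mathcal F)\lesssim\inf_{\alpha\ge0}\Big\{\alpha+m^{-1/2}\int_\alpha^\infty\sqrt{\log N(\mathcal F,\|\cdot\|_\infty,\eps)}\,d\eps\Big\};
\end{equation}
see \cite[Chapters 4 and 5]{Wai}. We also use Maurer's contraction inequality \cite{Mau}: if the maps $\phi_i:\R^2\to\R$ are $1$-Lipschitz, then
\[
\E\sup_{f\in\mathcal F,\,f'\in\mathcal F'}\frac1m\sum_i\sigma_i\phi_i(f(x_i),f'(x_i))\le\sqrt2\,\big(\Rad_m(\mathcal F)+\Rad_m(\mathcal F')\big).
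\]

\emph{Part (a).} The loss in \eqref{eq:risk} is a bounded Lipschitz function of the pair $(\|x\|_K,g(x/|x|))$, which lies in $[0,1/r]\times[g_-,g_+]$. By contraction, its Rademacher complexity is controlled by those of $\mathcal G$ and of the gauges. The first is at most $C\sqrt{p/m}$, by \eqref{eq:profiles} and \eqref{eq:chain}. For the second, group the sample points by the index $j$ in Lemma~\ref{lem:transfer}(a) and remove the weights $s\in[0,1]$ by contraction. This gives the bound $C\Rad_m(\M_L)$. By symmetrization and bounded differences, it remains to show that $\Rad_m(\M_L)\lesssim\overline R$.

Put $\Lambda:=L^{k/(k+1)}$. The functions in $\M_L$ are $1$-Lipschitz and bounded by $2$ on $B^k$. The classical entropy bound for Lipschitz functions and Theorem~\ref{thm:upper} give
\[
\log N(\M_L,\|\cdot\|_\infty,\eps)\lesssim\min\{\eps^{-k},\ \Lambda\eps^{-k/2}\},
\]
and the left side vanishes for $\eps\ge4$. Insert this into \eqref{eq:chain}. For $k=1$ take $\alpha=0$ and use the first term. For $k=3$ take $\alpha=0$ and split the integral at $\eps=L^{-1/2}$. For $k=4$ take $\alpha=m^{-1/2}$, and for $k\ge5$ take $\alpha=(\Lambda/m)^{2/k}$. Each choice gives the stated rate.

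For $k=2$ we use Fourier smoothing, following Bobkov and Ledoux \cite{BL}. Let $\varphi$ be the uniform density on $L^{-1}B^2$, and write $f=(f-f*\varphi)+f*\varphi$. The functions $f-f*\varphi$ are bounded by $1/L$. Their entropy on $B^2$ is at most $CL/\eps$, because they depend only on $f|_{2B^2}$ and $\frac12f(2\,\cdot)\in\M_L$. By \eqref{eq:chain} they contribute at most $Cm^{-1/2}$.

Let $\chi$ be a fixed smooth cutoff that equals $1$ on $2B^2$. For $x\in B^2$ we have $f*\varphi(x)=\langle\chi f,\varphi(\cdot-x)\rangle$, and the Sobolev norm $\|\chi f\|_{H^1}$ is at most $C$. The functions $f*\varphi$ therefore contribute at most
\[
C\,\E\Big\|\frac1m\sum_i\sigma_i\varphi(\cdot-x_i)\Big\|_{H^{-1}}\le Cm^{-1/2}\|\varphi\|_{H^{-1}}.
\]
Splitting the Fourier integral at frequency $L$ gives $\|\varphi\|_{H^{-1}}^2\lesssim\log(eL)+L^{-2}\|\varphi\|_{L^2}^2\lesssim\log(eL)$. This proves (a).

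\emph{Part (b).} For a probability measure $\nu$ on $B^k$ with empirical measure $\nu_m$, let
\[
\Gamma(\nu):=\E\sup_{f\in\M_L}\Big|\int f\,d(\nu_m-\nu)\Big|,\qquad\Gamma^*:=\sup_\nu\Gamma(\nu).
\]
Let $P$ be the image of $\nu$ under $x\mapsto(x,1)/2$, and take $\mathcal G=\{1\}$. Comparing the bodies $K_f$ and $K_0$ of Lemma~\ref{lem:transfer}(b) gives $\E\,\mathsf D_m(P)\ge\frac\eta4\Gamma(\nu)$. All the gauges are $(1/r)$-Lipschitz. Replacing $P$ by $P'$ therefore changes this expectation by at most $2W_1(P,P')/r$, where $W_1$ is the Wasserstein distance. Distributions with a density of the required kind are dense in this distance. So it suffices to prove that $\Gamma^*\gtrsim_\theta\underline R$.

Let $1\le q\le m$, and let $\nu$ be the law of $x_I$, where $x_1,\dots,x_q\in B^k$ and $I$ is uniform on $\{1,\dots,q\}$. Attach an independent sign to each of the $m$ samples, and let $\zeta_j$ be the sum of the signs of the samples with index $j$. Since $|f|\le2$, desymmetrization gives
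\[
\Gamma(\nu)\ge\frac1{2m}\E\sup_{f\in\M_L}\Big|\sum_{j=1}^q\zeta_jf(x_j)\Big|-m^{-1/2}.
\]
The vector $(\zeta_j)$ has the same law as $(\sigma_j|\zeta_j|)$ with fresh signs $\sigma_j$. By Jensen's inequality, replacing each $|\zeta_j|$ by its mean can only decrease the expectation. We have $\E\zeta_j^2=m/q$ and $\E\zeta_j^4\le4(m/q)^2$, so H\"older's inequality gives $\E|\zeta_j|\ge\frac12\sqrt{m/q}$. Hence
\[
\Gamma^*\ge\tfrac14\sqrt{q/m}\;\Rad_q(\M_L)-m^{-1/2}.
\]
A two-point measure and a single linear function show that $\Gamma^*\gtrsim m^{-1/2}$. Combining the two bounds,
\begin{equation}\label{eq:lowerstat}
\Gamma^*\gtrsim m^{-1/2}\big(1+\sqrt q\,\Rad_q(\M_L)\big),\qquad1\le q\le m.
\end{equation}
This settles $k=1$.

For $k=2,3$ take $q=L$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. On any points $x_1,\dots,x_L\in B^k$, the function $\psi/2$ agrees with $\frac12\min_j(\psi(x_j)+|\cdot-x_j|)$, which lies in $\M_L$. Let $\nu$ be uniform on a fixed cube in $B^k$. Symmetrization and Kantorovich duality give $\Rad_L(\M_L)\ge\frac14\E W_1(\nu_L,\nu)$. For $k=2$, the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT} gives $\E W_1(\nu_L,\nu)\gtrsim\sqrt{(\log L)/L}$. For $k=3$ we have $W_1(\nu_L,\nu)\gtrsim L^{-1/3}$, because $L$ balls of radius $cL^{-1/3}$ cover at most half of the cube. In both cases \eqref{eq:lowerstat} gives the stated rate.

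For $k\ge4$ take $q=m$. Let $\Lambda':=c_\theta L^{\frac d{d+2}-\theta}$, with $c_\theta\le1$ from Theorem~\ref{thm:lower}, and let $n:=\lceil(m/\Lambda')^{1/k}\rceil$. Since $\Lambda'\le L$ and $m\ge L^{1+k/2}$, we have $n\ge\sqrt L$. By Theorem~\ref{thm:lower}(a), $\M_L$ shatters $m$ points at scale $cn^{-2}$. Choosing $T$ to be the set of points with positive sign gives $\Rad_m(\M_L)\ge cn^{-2}/2\gtrsim(\Lambda'/m)^{2/k}$. Now \eqref{eq:lowerstat} completes the proof.
\end{proof}

\section{Conclusion}

For unions of $L$ unit-volume convex bodies around a common ball, treating the pieces separately overestimates the entropy by a power of $L$. At scales $\eps\le\eps_0/L$, the exponent of this loss lies between $1/d$ and $2/(d+2)$. The estimate used in \cite{NL} is therefore never sharp in $L$, although its exponent becomes sharp as the dimension grows. For $d\ge6$, the same exponents bound the effect of $L$ on worst-case uniform convergence.

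Several questions remain open. The main one is the exact exponent of $L$ for $d\ge3$, which lies in $[3/5,2/3]$ when $d=3$. Our rates also leave a gap in $L$ for $d\ge4$ and a logarithmic gap in $m$ for $d=5$. Finally, our lower bounds concern the uniform deviation under distributions that concentrate near finitely many points. They do not rule out faster rates for the excess risk of a particular estimator, or a milder dependence on $L$ when the data density is uniformly bounded.

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Let the maps $\iota_j$ insert a coordinate $+1$ or $-1$ into the vector $\sqrt k\,x$, in each of the $d$ possible positions. Their images of $B^k$ cover the boundary of $[-1,1]^d$, so the stated representation holds with $s$ equal to the maximum norm of the point. The gauge of a convex body containing $rB^d$ is convex and $(1/r)$-Lipschitz, and the gauge of a union is the minimum of the gauges. This gives $\frac r{\sqrt k}\|\iota_j(\cdot)\|_K\in\M_L$. A piece $K_i$ contains a cone of height $\rho_{K_i}(u)$ over a $k$-dimensional ball of radius $r$. Since $\vol(K_i)=1$, we obtain $\rho_{K_i}\le C$.

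(b) Write $X=(X_1,\dots,X_d)$ and $X_d^-:=\max\{-X_d,0\}$. Let $\kappa:=\vol(B^d)^{1/d}$, so that $\{\kappa|X|\le1\}$ has volume one and $\kappa<1/r$. Put $\tau_0:=1/r-\kappa$. The body $\{\kappa|X|+\tau_0X_d^-\le1\}$ has volume less than one. By continuity, we can choose $0<\eta<\kappa/8$ so that
\[
\vol\{X:(\kappa-8\eta)|X|+\tau_0X_d^-\le1\}<1.
\]
Set $\mu:=\kappa-4\eta$.

Let $f\in\V$. Each supporting affine function $x\mapsto\xi\cdot x+\beta$ of $f$ at a point of $B^k$ has $|\xi|\le1$ and $|\beta|\le3$. Let $\tilde f(X)$ be the supremum of $(\xi,\beta)\cdot X$ over these functions. Then $\tilde f$ is sublinear, $|\tilde f(X)|\le4|X|$, and $\tilde f(x,1)=f(x)$ for $x\in B^k$. For $0\le\tau\le\tau_0$, define
\[
G_\tau(X):=\mu|X|+\eta\tilde f(X)+\tau X_d^-.
\]
This function is sublinear, positive away from the origin and at most $|X|/r$. It is therefore the gauge of a convex body containing $rB^d$. The volume of this body is continuous in $\tau$. It is at least one at $\tau=0$, because $G_0\le\kappa|\cdot|$, and it is less than one at $\tau=\tau_0$ by the choice of $\eta$. So some $\tau$ gives volume exactly one. The term $\tau X_d^-$ vanishes at $X=(x,1)$, which proves the formula for $f\in\V$. For $f=\min_if_i$, take the union of the bodies associated with $f_1,\dots,f_L$.
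\end{proof}

\end{document}
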